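# Lower Bounds for Branch-and-Bound MDL Learning of Bayesian Networks from Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for learning Bayesian networks by minimum description length (MDL) evaluate some empirical entropies and use information inequalities to discard the remaining parent sets. We determine how much this can save. The data are $N$ independent records of binary variables, each of which takes either value with probability at least a constant $\beta$ given all the others. Consider a variable with a bounded number of true parents and $n$ candidate parents, where $C_\beta\log N\le n\le N^{\log N}$. With high probability, the least number of entropies from which Shannon's inequalities prove optimality is $(n/\log N)^D$, up to a factor polynomial in $n$ and $N$, where $D=\lfloor\log(2N/\log N)\rfloor$. This is the cost of plain enumeration to Tian's depth limit, so no search order or Shannon-type pruning rule saves more than a polynomial factor. We also prove quasi-polynomial lower bounds for non-Shannon inequalities, provided that either the evaluated sets leave polynomially many repeated records or the entropies are used with limited precision.

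## 1 Introduction

A standard way to learn a Bayesian network is to search for the structure with the best MDL score. Heuristics often find a good structure quickly. An exact algorithm must also prove that no other structure is better, and it tries to do so without scoring most parent sets.

[Tian, 2000] showed that with $N$ records the search can stop at about

$$D=\left\lfloor\log\frac{2N}{\log N}\right\rfloor$$

parents, which gives a quasi-polynomial running time. He then added a bound from information theory, a greedy initial solution and a heuristic tree order. In his experiments the resulting algorithm did far better than the estimate, and its cost behaved like a low power of $N$. This raises a question. On data that really come from a sparse network, can good inequalities and a good search order make exact search polynomial?

For Shannon's inequalities and noisy binary data, we show that they cannot. The data model includes samples from every network of bounded degree whose table entries are bounded away from zero. Our results are asymptotic and hold with high probability over the data. Suppose for this summary that the number $n$ of candidate parents and $N$ are polynomially related.

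1. For a variable with boundedly many parents, every proof of optimality by Shannon's inequalities evaluates $n^{(1-o(1))\log N}$ entropies. The bound matches enumeration up to a polynomial factor, with or without a variable ordering (Theorem 1 and Corollary 1).
2. For a variable independent of its candidates, polynomially many evaluations and Shannon's inequalities prove a lower bound of only $(\log N)^{O(1)}$ on the optimal score. The true value is of order $N$ (Theorem 2).
3. Given the ordering, the bound in item 1 holds for all linear information inequalities, known or unknown, if the evaluated sets have at most $\log N-1$ variables (Theorem 3). Nearly the same bound holds for sets of any size and any sound reasoning, if the reasoning tolerates errors of $N^{1-\gamma}$ bits for a small constant $\gamma$ (Theorem 4).

These results use no complexity assumption. For algorithms that use the raw data in an arbitrary way, we give a reduction from learning sparse parities with noise (Theorem 5).

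The main argument rests on overfitting. In a noisy sample, any two variables appear slightly dependent within the cells of a contingency table. This leaves slack in Shannon's inequalities, and the slack is enough to hide a better parent set from every evaluation that does not contain it.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 defines certificates of optimality, and Section 5 derives the properties of noisy data that we need. Section 6 treats Shannon's inequalities, Section 7 treats stronger bounds, and Section 8 concludes.

## 2 The Learning Problem

Let $Y$ be a variable, $V$ a set of $n$ candidate parents, and $\Omega=V\cup\{Y\}$. If a variable ordering is given, $V$ is the set of predecessors of $Y$. All variables are binary. Logarithms are to base 2, and we write $\ell=\log N$, $T+i=T\cup\{i\}$ and $x_+=\max(x,0)$.

A set $T\subseteq\Omega$ divides the $N$ records into nonempty *cells* according to their values on $T$. If the cells have sizes $N_z$, the entropy term of $T$ is

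$$H(T)=-\sum_z N_z\log\frac{N_z}{N}.$$

For any set function $h$ we put

$$h(i|T)=h(T+i)-h(T),\qquad I_h(i;j|T)=h(i|T)-h(i|T+j),$$

and we write $I$ for $I_H$. The score of a parent set $S\subseteq V$ under $h$ is

$$MDL_h(S)=h(Y|S)+\frac{\ell}{2}\,2^{|S|}.\tag{1}$$

The learning problem is to find $OPT=\min_S MDL_H(S)$ and a set that attains it.

We call the data **$\beta$-noisy** if the records are independent and, within each record, every variable takes each value with probability at least $\beta$ given all the other variables. Any configuration of $t$ variables then has probability between $\beta^t$ and $(1-\beta)^t$, given the values of any other variables. There are two main examples.

- Samples from a network with table entries at least $p_0$ and at most $b$ children per node are $p_0^{\,b+1}$-noisy.
- An arbitrary data table becomes $\beta$-noisy when its entries are flipped independently with probability $\beta$.

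We call the data **sampled with blanket $B$** if they are $\beta$-noisy, the records are identically distributed, and $Y$ is independent of $V\setminus B$ given $B\subseteq V$. With a consistent ordering, $B$ can be the true parent set. Without an ordering, it can be the Markov blanket.

Throughout, $\beta\in(0,1/2]$ is fixed, blankets have bounded size, and $N$ is sufficiently large. Implied constants may depend on these fixed quantities. We set $L=\lceil 3\beta^{-1}\ln N\rceil$ and assume

$$2L\le n\le N^{\ell}.\tag{2}$$

"With high probability" means with probability $1-e^{-\Omega(\ell^4)}$.

## 3 Previous Work

[Suzuki, 1996] pruned the search with the inequality $H(Y|S)\ge0$. [Tian, 2000] used $H(Y|S)\ge H(Y|T)$, where $T$ contains every set in the branch, and derived the limit $D$. [de Campos and Ji, 2011] gave rules for building lists of candidate parent sets. [de Campos et al., 2018] strengthened them using

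$$I(Y;i|S)\le\min\{H(Y|S'),H(i|S')\}\quad\text{for }S'\subseteq S.$$

All these rules for the MDL score follow from Shannon's inequalities and the trivial upper bounds on entropy. The resulting lists are the input to exact solvers such as those of [Yuan and Malone, 2013] and [Bartlett and Cussens, 2017].

The closest negative result is that of [Koivisto, 2006], who proved that MDL parent selection is LOGSNP-hard. That result concerns specially constructed data and gives a lower bound only under a complexity assumption. We know of no earlier bound that applies to typical samples and to all Shannon-type rules.

Several of our tools have precedents. [Chvátal, 1977] bounded the size of branch-and-bound proofs on random graphs. Hiding one dependent set is a classical device in oracle lower bounds for matroids [Jensen and Korte, 1982]. [Csirmaz, 1997] used a polymatroid to limit what Shannon's inequalities can prove about secret sharing, and [Beimel and Orlov, 2011] extended this to certain non-Shannon inequalities. The operation in Section 7.1 is known to preserve information inequalities [Matúš and Csirmaz, 2016]. Section 7.2 follows the pattern of statistical query lower bounds [Blum et al., 1994].

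## 4 Certificates of Optimality

A function $h$ on the subsets of $\Omega$ is a *polymatroid* if $h(\emptyset)=0$ and

$$h(i|T)\ge0,\qquad I_h(i;j|T)\ge0\tag{3}$$

for all $T$ and all distinct $i,j\notin T$. Shannon's inequalities are the consequences of (3).

Let $\mathcal Q$ be the family of sets whose entropies an algorithm has evaluated. A conditional entropy counts as two sets. We say that $\mathcal Q$ **proves the bound $b$** if every polymatroid $h\le H$ that equals $H$ on $\mathcal Q$ satisfies $MDL_h(S)\ge b$ for all $S\subseteq V$. A **certificate** is a family that proves the bound $OPT$. The condition $h\le H$ grants every true upper bound on a joint entropy for free, for example $H(T)\le N|T|$.

Suppose an exact algorithm sees the data through entropies and justifies each pruning step by these inequalities. Then the sets it has evaluated form a certificate when it stops. This is so for any tree order, fixed or dynamic, and any initial solution. The definition allows $\mathcal Q$ to be chosen with full knowledge of the data and charges nothing for deduction.

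Enumeration gives a certificate. If $|S|\ge D+2$, the penalty in (1) exceeds $2N$, which exceeds the score of the empty set. It therefore suffices to evaluate $S$ and $S+Y$ for $|S|\le D+1$. The number of these sets is at most

$$2\left(\frac{en}{D+1}\right)^{D+1}\le\left(\frac n\ell\right)^D(nN)^{O(1)}.\tag{4}$$

## 5 Properties of Noisy Data

Let $q(T)$ be the number of cells of $T$. Then $\rho(T)=N-q(T)$ counts the *repeats*, that is, the records that agree on $T$ with an earlier record. A cell is *crowded* if it has at least two records, and $c(T)$ is the number of crowded cells. Crowded cells hold $\rho(T)+c(T)$ records in all. Only crowded cells can be split by a further variable, so

$$H(i|T)\le\rho(T)+c(T)\le2\rho(T),\qquad q(T+i)-q(T)\le c(T),\qquad c(T+i)\le2c(T).\tag{5}$$

Put $r=\lceil5\log\ell\rceil$ and $\eta=\beta^{-r}\ell^9$, and note that $\eta=\ell^{O(1)}$. We need the following properties for all $T\subseteq\Omega$ and all distinct $i,j\notin T$.

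- **(P1)** If $|T|\ge L$, then $\rho(T)<\ell^4$.
- **(P2)** If $\rho(T)\ge\ell^4$, then $H(i|T)\ge\beta\rho(T)/2$.
- **(P3)** If $c(T)\ge\ell^4$, then $c(T+i)\ge\beta c(T)/2$ and $I(i;j|T)\ge\beta^4c(T)/64$.
- **(P4)** If $|T|\ge r$ and $\rho(T)+c(T)>\eta$, then $c(T)\ge\ell^5$.

Since $\rho$ is nonincreasing, (P1) need only be checked for $|T|=L$. Given (P1), the other hypotheses force $|T|<L$. By (2) there are $e^{O(\ell^3)}$ triples $(T,i,j)$ with $|T|\le L$. It is therefore enough to bound the failure probability for each triple by $e^{-\Omega(\ell^4)}$.

*Property (P1).* Given the earlier records, a record is a repeat with probability at most $N(1-\beta)^L\le N^{-2}$. The probability of $t$ or more repeats is thus at most $\binom Nt N^{-2t}\le N^{-t}$. Take $t=\lceil\ell^4\rceil$.

*Property (P2).* Condition on all columns except $i$. Choose at least $\rho(T)/2$ disjoint pairs of records, each pair within one cell. The pairs disagree on $i$ independently, each with probability at least $2\beta(1-\beta)\ge\beta$. By Chernoff's bound, at least $\beta\rho(T)/4$ of them disagree, except with probability $e^{-\Omega(\ell^4)}$. A cell with $m$ records, of which $x$ have $i=1$, contributes at least $2\min(x,m-x)$ to $H(i|T)$. Each disagreeing pair therefore contributes at least two bits.

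*Property (P3).* Under the same conditioning, two records of a crowded cell agree on $i$ with probability at least $\beta$. Chernoff's bound gives the first assertion.

For the second, condition on all columns except $i$ and $j$. Consider a cell with $m\ge2$ records, whose entries in these columns are $a_\nu$ and $b_\nu$. Let $\bar a$ be the mean of the $a_\nu$, and put

$$Z=\sum_\nu(a_\nu-\bar a)b_\nu,\qquad \sigma^2=\sum_\nu(a_\nu-\bar a)^2\le m/4.$$

The empirical joint distribution in the cell is at $\ell_1$-distance $4|Z|/m$ from the product of its marginals. By Pinsker's inequality the cell contributes at least $Z^2/m$ to $I(i;j|T)$.

Let $Z'$ be an independent copy of $Z$ given the $a_\nu$, and let $U=(Z-Z')^2/m$. Given the $a_\nu$, the $b_\nu$ are independent with variance at least $\beta/2$. Hence $Z-Z'$ has conditional second moment at least $\beta\sigma^2$. It is a sum of independent symmetric terms bounded by $|a_\nu-\bar a|$, so its conditional fourth moment is at most $3\sigma^4$. Also, $m\sigma^2$ is the number of pairs in the cell that disagree on $i$, so $E\sigma^2\ge\beta(m-1)/2\ge\beta m/4$. Thus

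$$EU\ge\beta^2/4,\qquad EU^2\le3/16.$$

We have $U/4\le\max(Z^2,Z'^2)/m$, and $\min(1,U/4)\ge\varepsilon U-\varepsilon^2U^2$ for $\varepsilon=\beta^2/2$. Therefore

$$2E\min(1,Z^2/m)\ge E\min(1,U/4)\ge\frac{\beta^4}{8}-\frac{3\beta^4}{64}\ge\frac{\beta^4}{16}.$$

The variables $\min(1,Z^2/m)$ of different cells are independent, lie in $[0,1]$, and have mean at least $\beta^4/32$. Chernoff's bound finishes the argument.

*Property (P4).* Fix $R\subseteq T$ with $|R|=r$, condition on the other columns, and let $m_0=\beta^{-r}\ell^4$. In a cell of $T\setminus R$ with at least $m_0$ records, each configuration of $R$ has expected count at least $\ell^4$. Except with probability $N2^re^{-\Omega(\ell^4)}$, every such cell splits into $2^r\ge\ell^5$ crowded cells of $T$. If there is no such cell, every cell of $T$ has fewer than $m_0$ records, and $c(T)>\eta/m_0=\ell^5$.

**Lemma 1.** *With high probability, $\beta$-noisy data satisfy (P1)–(P4).*

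We also need upper bounds on overfitting. Suppose the data are sampled with blanket $B$, and let $p(x_B)=P(Y=1|x_B)$. Condition on the columns of $V$. For a group of $m$ records with the same $x_B$, define its *excess* as $m\,KL(\hat p\,\|\,p(x_B))$ in bits, where $\hat p$ is the frequency of $Y=1$ in the group.

Theorem I.3 of [Agrawal, 2020] states, for two outcomes and $KL$ in nats, that $E\,e^{tKL}\le(1-t/m)^{-1}$ for $0\le t<m$. Taking $t=m/2$ gives $E\,2^{\text{excess}/2}\le2$. By Markov's inequality, the total excess of $g$ disjoint groups exceeds $2g+\ell^4$ with probability at most $2^{-\ell^4/2}$.

Let $B\subseteq T\subseteq V$ with $|T|\le L$, and let $j\in V\setminus T$. The difference $H(Y|B)-H(Y|T)$ is the total excess of the cells of $T$ minus that of the cells of $B$. In the same way, $I(Y;j|T)$ is at most the total excess of the at most $2c(T)$ cells of $T+j$ that lie in crowded cells of $T$. A union bound gives, for all such $T$ and $j$,

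$$H(Y|B)-H(Y|T)\le2^{|T|+1}+\ell^4,\qquad I(Y;j|T)\le4c(T)+\ell^4.\tag{6}$$

Call a set $B\subseteq V$ a **base** if $H(Y|B)\le OPT+\ell^4$. Every optimal parent set is a base, and so is the blanket. Indeed, if $|S|\le\ell$, then (6) gives

$$H(Y|S)\ge H(Y|S\cup B)\ge H(Y|B)-2^{|S|+|B|+1}-\ell^4,$$

and the penalty of $S$ is at least $2^{|S|+|B|+1}$ for large $N$. If $|S|>\ell$, the penalty alone exceeds $N\ge H(Y|B)$.

**Lemma 2.** *With high probability, data sampled with blanket $B$ satisfy (6), and $B$ is a base.*

In particular, scoring the $O(n^{|B|})$ sets of at most $|B|$ variables finds a set within $O(\ell^4)$ bits of the optimum. The difficulty lies in proving that it is so close.

## 6 Complexity Analysis

### 6.1 The Size of a Certificate

Assume (P1)–(P4), and set

$$d_1=D-\left\lceil\log(2^{11}/\beta^4)\right\rceil,\qquad\lambda=\beta^4/128.$$

Fix any $S\subseteq V$ of size $d_1$, and let $W=S+Y$. We lower the entropy of $W$ and of its supersets, by an amount that falls to zero as the records become separated:

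$$\Delta(T)=\begin{cases}(N/2-q(T))_+&\text{if }W\subseteq T,\\0&\text{otherwise,}\end{cases}\qquad h=H-\lambda\Delta.\tag{7}$$

We check that $h$ is a polymatroid. Clearly $h(\emptyset)=0$.

For the first inequality in (3), note that $h(i|T)\ge H(i|T)-\lambda\Delta(T+i)$. If $\Delta(T+i)>0$, then $\rho(T)>N/2$, and (P2) gives

$$H(i|T)\ge\beta N/4\ge\lambda N/2\ge\lambda\Delta(T+i).$$

For the second, write $I_h(i;j|T)=I(i;j|T)-\lambda A$, where

$$A=\Delta(T+i)+\Delta(T+j)-\Delta(T)-\Delta(T+i+j).$$

If $\Delta(T+i)=\Delta(T+j)=0$, then $A\le0$. Otherwise assume by symmetry that $\Delta(T+i)>0$. Then $W\subseteq T+i$, so $j\notin W$, and hence $\Delta(T+j)\le\Delta(T)$. By (5),

$$A\le\Delta(T+i)-\Delta(T+i+j)\le c(T+i)\le2c(T).$$

Moreover $|T|\ge d_1\ge r$ and $\rho(T)>N/2>\eta$. So (P4) gives $c(T)\ge\ell^5$, and (P3) gives $I(i;j|T)\ge2\lambda c(T)$. Thus $I_h(i;j|T)\ge0$.

Now let $B$ be a base of size $k\le d_1$, and suppose that $B\subseteq S$. Since $q(W)\le2^{d_1+1}\le N/4$ and $h(S)=H(S)$, we have

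$$h(Y|S)\le H(Y|S)-\lambda N/4\le H(Y|B)-\beta^4N/512.$$

The penalty of $S$ is at most $\beta^4N/2048$. Hence

$$MDL_h(S)\le OPT+\ell^4-\frac{3\beta^4N}{2048}<OPT-\frac{\beta^4N}{1024}.\tag{8}$$

A family that proves the bound on the right of (8) must contain a set $T$ on which $h\ne H$. Such a set contains $S+Y$ and has $q(T)<N/2$, so $|T|<L$ by (P1). A set of that size contains at most a fraction $(L/(n-k))^{d_1-k}$ of the sets $S\supseteq B$ of size $d_1$. We have proved the following.

**Theorem 1.** *With high probability, $\beta$-noisy data have the following property. Let $B$ be any base of size $k\le d_1$, and let $\mathcal Q$ prove the bound $OPT-\beta^4N/1024$. Then every parent set $S\supseteq B$ of size $d_1$ lies inside a member of $\mathcal Q$ with fewer than $L$ variables. Consequently*

$$|\mathcal Q|\ge\left(\frac{n-k}{L}\right)^{d_1-k}.$$

We have $L=O(\ell)$, $d_1=D-O(1)$ and $2^D\le N$. For bounded $k$, this lower bound is therefore within a factor $(nN)^{O(1)}$ of (4).

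The argument also applies when no ordering is given. A certificate must then show, for every polymatroid $h\le H$ agreeing with $H$ on $\mathcal Q$, that no acyclic graph on $\Omega$ scores below the true optimum. Let $G$ be an optimal graph and $Y$ a sink of $G$. The parent set of $Y$ is optimal among all subsets of $V=\Omega\setminus\{Y\}$. By Lemma 2 and a union bound over $Y$, the true Markov blanket of $Y$ is a base.

The function (7) differs from $H$ only on sets containing $Y$, so the other families of $G$ keep their scores. Giving $Y$ the parents $S$ keeps the graph acyclic and, by (8), lowers its score under $h$. The same count follows. Conversely, evaluating all sets of at most $D+2$ variables is a certificate, because deleting a parent set of size $D+2$ or more improves the score under every such $h$.

**Corollary 1.** *With high probability, the smallest certificate has size $(n/\log N)^D$, up to a factor $(nN)^{O(1)}$, in each of the following cases:*

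1. *choosing the parents of $Y$, for data sampled with a blanket of bounded size;*
2. *choosing the parents of $Y$, for $\beta$-noisy data, whenever some optimal parent set has bounded size;*
3. *choosing the whole network without an ordering, for $\beta$-noisy samples from a network with Markov blankets of bounded size.*

Thus the worst-case estimate (33) of [Tian, 2000] is attained on typical noisy data, up to a polynomial factor. This holds for Tian's algorithm and for every refinement of it that uses Shannon's inequalities.

### 6.2 The Best Bound from Fewer Evaluations

Theorem 1 leaves open whether a small family could prove a useful approximate bound. We show that it cannot when $Y$ is independent of $V$. Assume the data are sampled with blanket $\emptyset$ and satisfy (P1)–(P4) and (6).

Let $s=\lceil2304/\beta^5\rceil$, and fix $S\subseteq V$ of size $d\ge r+s+1$. For $T\subseteq V$ define

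$$f(T)=H(Y|T),\qquad\psi(T)=(f(T)-\eta)_+,\qquad\varphi(T)=\left(1-\frac{|S\setminus T|}{s}\right)_+,$$

$$h(T)=H(T),\qquad h(T+Y)=H(T+Y)-\varphi(T)\psi(T).\tag{9}$$

Then $h(Y|S)\le\eta$. The factor $\varphi$ spreads this large change over $s$ small steps.

We check (3). The function $h(Y|T)=\min(f(T),\eta)+(1-\varphi(T))\psi(T)$ is nonnegative and nonincreasing, so $I_h(Y;j|T)\ge0$. Inequalities that do not involve $Y$ are unchanged. Next consider $I_h(i;j|T+Y)$. For a set function $g$, write $g_0,g_i,g_j,g_{ij}$ for its values on $T$, $T+i$, $T+j$, $T+i+j$, and let $\partial g=g_i+g_j-g_0-g_{ij}$. Then

$$I_h(i;j|T+Y)=I(i;j|T+Y)-\partial(\varphi\psi).$$

If $\psi_0=0$ or $\varphi_{ij}=0$, then $\varphi\psi$ vanishes on all four sets. Otherwise $f(T)>\eta$ and $|T|\ge d-s-1\ge r$. By (5) and (P4), $c(T)\ge\ell^5$, and by (P1), $|T|<L$.

The function $\varphi$ is convex in $|S\cap T|$ with increments in $[0,1/s]$. Hence $\varphi_{ij}\ge\varphi_i+\varphi_j-\varphi_0$, and

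$$\partial(\varphi\psi)\le\varphi_0\,\partial\psi+\frac{(\psi_i-\psi_{ij})+(\psi_j-\psi_{ij})}{s}.$$

By (5) and (6), $\psi_i-\psi_{ij}\le I(Y;j|T+i)\le9c(T)$, and likewise with $i$ and $j$ exchanged. Since $f_i,f_j\le f_0$, convexity gives $\psi_i+\psi_j\le\psi_0+(f_i+f_j-f_0-\eta)_+$. Therefore $\partial\psi\le(\partial f)_+$, where $\partial f=I(i;j|T+Y)-I(i;j|T)$. Combining these facts,

$$I_h(i;j|T+Y)\ge\min\{I(i;j|T+Y),\,I(i;j|T)\}-\frac{18c(T)}{s}.$$

By (P3), $c(T+Y)\ge\beta c(T)/2\ge\ell^4$, and both terms in the minimum are at least $\beta^5c(T)/128$. The right side is nonnegative by the choice of $s$.

Finally, let $i\in V$. The inequalities just proved give $h(i|T)\ge h(i|\Omega\setminus\{i\})$ for every $T\subseteq\Omega\setminus\{i\}$. The right side equals $H(i|\Omega\setminus\{i\})\ge0$, because $\psi$ vanishes on sets of at least $L$ variables. So $h$ is a polymatroid.

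The functions $h$ and $H$ differ only on sets $T+Y$ with $|T|<L$ and $|S\setminus T|<s$. For a fixed $T$ and a uniformly random $S$ of size $d$, this has probability at most $\binom ds(L/n)^{d-s}$. A union bound over $\mathcal Q$ gives the following.

**Theorem 2.** *With high probability, data sampled with empty blanket have the following property. For every $d$ with $r+s+1\le d\le D$, a family of fewer than $d^{-s}(n/L)^{d-s}$ sets proves no bound larger than $\eta+2^d\ell/2$.*

Conversely, scoring all sets of fewer than $d$ variables and using $H(Y|S)\ge0$ proves the bound $\min(OPT,2^d\ell/2)$. So Suzuki's original rule is nearly the best possible at every budget.

The true optimum is much larger. Every $S$ with $|S|\le\ell-1$ has $\rho(S)\ge N/2$, and larger sets have penalty above $N$. By (P2),

$$OPT\ge\beta N/4.\tag{10}$$

Taking $d=r+s+1$ in Theorem 2 gives item 2 of the introduction.

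## 7 Stronger Bounds

### 7.1 All Linear Information Inequalities

Entropies obey linear inequalities that do not follow from (3) [Zhang and Yeung, 1998]. We now strengthen the definition in Section 4 by requiring $h$ to satisfy every homogeneous linear inequality valid for the entropies of all finite random variables.

Assume (P1) and (P2). Let $\ell^5\le m\le N/2$, and put

$$\mu=\beta m/2,\qquad d_2=\left\lfloor\log\frac{\beta m}{4\ell}\right\rfloor.$$

For $S\subseteq V$ of size $d_2$ and $W=S+Y$, define

$$h(T)=\min\{H(T),\,H(T\cup W)-\mu\}.\tag{11}$$

By (P2), $h(T)=H(T)$ whenever $\rho(T)\ge m$ and $W\not\subseteq T$. This includes $T=\emptyset$ and $T=S$. Hence $\mu\le H(W)$ and $h(Y|S)=H(Y|S)-\mu$. Also, $H(i|T)=0$ implies $h(i|T)=0$.

The function (11) satisfies all linear information inequalities. We include the short hashing proof. Let $\mathbf X$ consist of $t$ independent draws from the empirical distribution. Let $F$ be an independent, uniformly random function into $2^{\lceil t\mu/N\rceil}$ values, and put $Z=F(\mathbf X_W)$. Write $\mathrm{Ent}$ for Shannon entropy. Jensen's inequality, applied to the average over $F$, gives

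$$\mathrm{Ent}(Z|\mathbf X_T,F)\ge E\left[-\log\left(P(\mathbf X_W|\mathbf X_T)+2^{-t\mu/N}\right)\right].$$

The left side is at most $\lceil t\mu/N\rceil$ and at most $\mathrm{Ent}(\mathbf X_W|\mathbf X_T)$. By the law of large numbers, as $t\to\infty$,

$$\frac Nt\,\mathrm{Ent}(Z|\mathbf X_T,F)\to\min\{\mu,\,H(T\cup W)-H(T)\}.$$

Now $\mathrm{Ent}(\mathbf X_T|Z,F)=\mathrm{Ent}(\mathbf X_T)+\mathrm{Ent}(Z|\mathbf X_T,F)-\mathrm{Ent}(Z|F)$, so $(N/t)\,\mathrm{Ent}(\mathbf X_T|Z,F)\to h(T)$. These conditional entropies are averages of entropy functions. Every valid homogeneous linear inequality therefore passes to $h$.

If $S$ contains a base, then

$$MDL_h(S)\le OPT+\ell^4-\beta m/2+\beta m/8<OPT-\beta m/4.$$

Sets with at least $m$ repeats have fewer than $L$ variables, so we can count as in Section 6.1.

**Theorem 3.** *With high probability, $\beta$-noisy data have the following property. Let $\ell^5\le m\le N/2$, and suppose there is a base of size $k\le d_2$. Let every member of $\mathcal Q$ have at least $m$ repeats. If $\mathcal Q$ proves the bound $OPT-\beta m/4$ using arbitrary linear information inequalities, then*

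$$|\mathcal Q|\ge\left(\frac{n-k}{L}\right)^{d_2-k}.$$

*This remains true if all equations $H(i|T)=0$ that hold in the data are given for free.*

The choice $m=N/2$ covers all sets of at most $\ell-1$ variables and gives $d_2=D-O(1)$. For fixed $\alpha\in(0,1)$, the choice $m=N^\alpha$ gives $d_2=(\alpha-o(1))\ell$.

### 7.2 Arbitrary Reasoning with Limited Precision

A pruning rule might also exploit the binary alphabet or the integrality of counts. To cover such rules we construct a second data table. Let the data be sampled with blanket $B$ of size $k$. Fix $\delta\in(0,1)$, and put $d_3=D-\lceil\log\ell\rceil$.

For each $S\supseteq B$ of size $d_3$, draw a function $f_S:\{0,1\}^S\to\{0,1\}$ with independent values and $E f_S(z)=p(z_B)$. Call $T\subseteq V$ *far* from $S$ if $|T|<L$ and $|S\setminus T|\ge\delta\ell$. For such $T$,

$$\sum_zP(z|x_T)^2\le(1-\beta)^{\delta\ell}\le N^{-\beta\delta}.$$

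By Hoeffding's inequality, the bound

$$\left|\sum_zP(z|x_T)\big(f_S(z)-p(z_B)\big)\right|\le N^{-\beta\delta/3}$$

fails with probability at most $2\exp(-2N^{\beta\delta/3})$. There are $e^{O(\ell^3)}$ pairs $(T,x_T)$, so before seeing the data we can fix an $f_S$ that satisfies all these bounds. The laws of $(X_T,Y)$ and $(X_T,f_S(X_S))$ are then within total variation distance $N^{-\beta\delta/3}$.

Let $H_S$ be the entropy function of the table obtained by replacing column $Y$ with $f_S(X_S)$. Changing one record changes an entropy term by at most $2\ell$. By coupling the records, for far $T$ the means of $H(T+Y)$ and $H_S(T+Y)$ differ by at most $2\ell N^{1-\beta\delta/3}$. By McDiarmid's inequality, each is within $N^{2/3}$ of its mean, except with probability $2\exp(-N^{1/3}/(2\ell^2))$. So with high probability, for all $S$ and all far $T$,

$$|H_S(T+Y)-H(T+Y)|\le N^{1-\beta\delta/4}.\tag{12}$$

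If $|T|\ge L$, both terms in (12) are within $2\ell^4$ of $H(T)$ by (P1), so (12) holds again. Entropies of sets without $Y$ do not change.

Only sets with $|T|<L$ and $|S\setminus T|<\delta\ell$ remain. For a fixed $T$ and a random $S\supseteq B$, this case has probability at most $2^{d_3}(L/(n-k))^{d_3-k-\delta\ell}$. In the new table, $S$ determines $Y$ and has score at most $N/\ell$.

**Theorem 4.** *Fix $\delta\in(0,1)$. With high probability, data sampled with a blanket of size $k$ have the following property. For every family $\mathcal Q$ with*

$$|\mathcal Q|<\frac1N\left(\frac{n-k}{L}\right)^{d_3-k-\delta\ell},$$

*there is another binary table with $N$ records, differing only in column $Y$, whose entropies on $\mathcal Q$ are within $N^{1-\beta\delta/4}$ of the true ones and whose optimal score is at most $N/\log N$.*

By (10), no sound inference that tolerates errors of this size can use such a family to bound $OPT$ even within a constant factor. This covers every bound $H(Y|S)\ge w_0+\sum_{T\in\mathcal Q}w_TH(T)$ that is valid for binary tables with $N$ records and has $\sum_T|w_T|\le N^{\beta\delta/8}$.

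### 7.3 Arbitrary Exact Algorithms

Finally, let $\mathcal A$ be any algorithm that returns an optimal parent set whenever it halts. Fix a network on $\Omega$ with $\beta$-noisy samples and Markov blankets of size at most $k$. Let $B$ be the blanket of $Y$. Suppose that on $N$ samples from this network, $\mathcal A$ halts within $t$ steps with probability at least $2/3$. Put

$$n'=\left\lfloor\frac n{k+1}\right\rfloor,\qquad u=\left\lfloor\frac{\ell}{10\log(1/\beta)}\right\rfloor.$$

In the sparse noisy parity problem we receive $N$ independent examples $(z,y)$ with $z$ uniform in $\{0,1\}^{n'}$. We must decide whether $y$ is an independent fair bit, or the parity of an unknown set $S$ of $u$ coordinates flipped with probability $1/4$.

Greedily choose an independent set of the moral graph consisting of $Y$ and $n'$ other variables. Given the remaining variables, which include $B$, the chosen ones are independent. Each can be generated by using a fair coin with probability $2\beta$ and a residual distribution otherwise. Generate one record from each example, using $z$ and $y$ as the coins.

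If $y$ is independent, the records are samples from the network. Lemma 2 then gives $OPT\ge H(Y|B)-\ell^4$.

In the parity case, the joint law of $(X_B,X_S,Y)$ changes only on the event that all $u+1$ relevant coins are used. With $\chi=(-1)^{\sum_{i\in S}X_i}$, this gives

$$\left|E[(Y-p(X_B))\chi]\right|=(2\beta)^{u+1}/4=\Omega(N^{-1/10}).$$

The law of $(X_B,Y)$ is unchanged. By Hoeffding's inequality, with probability $1-o(1)$ the empirical version of this correlation, with $p$ replaced by its estimate, differs from it by $O(N^{-1/3})$. Pinsker's inequality and the Cauchy–Schwarz inequality then give $H(Y|B)-H(Y|B\cup S)=\Omega(N^{4/5})$. The penalty of $B\cup S$ is $O(N^{1/10}\ell)$, so $OPT<H(Y|B)-\sqrt N$.

We therefore run $\mathcal A$ for $t$ steps, and answer "independent" exactly when it returns a set of score at least $H(Y|B)-\sqrt N$.

**Theorem 5.** *Given such a network and algorithm, noisy parities of $u=\Theta(\log N)$ out of $n'=\Theta(n)$ bits can be distinguished from random labels with advantage $2/3-o(1)$, in time $t+(nN)^{O(1)}$.*

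For polynomially related $n$ and $N$, the best algorithms we know for this problem take time $n^{\Theta(\log N)}$; see [Valiant, 2015]. Unlike Theorems 1–4, Theorem 5 yields a lower bound only if that problem is hard.

## 8 Conclusion

On noisy binary data from a sparse network, the cost of proving MDL optimality by Shannon's inequalities is determined by Tian's depth limit, up to a polynomial factor. Further rules and better tree orders can change only that factor.

This does not conflict with the experiments in [Tian, 2000]. Our bounds take effect when $n$ is large compared with $(\log N)/\beta$. Those experiments used at most 56 variables, where polynomial savings can be decisive. Our results show that the slow growth observed there cannot persist for large noisy networks.

One class of entropy bounds escapes the unconditional theorems: non-Shannon inequalities with very large coefficients, applied to exact entropies of sets that separate almost all the records. We do not know whether these give short certificates. It would also be useful to determine the certificate size for nearly deterministic networks, where $\beta$ tends to zero.
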